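# Approximate Clustering and Borsuk's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in $d$-dimensional Euclidean space and a distance $D$, we wish to divide the points into as few clusters of diameter at most $D$ as possible. Approximation schemes are known for this problem in the plane, and in every fixed dimension if radius is used in place of diameter.

We show that in higher dimensions the best approximation factor is bounded on both sides by Borsuk numbers. Let $b(d)$ be the number of parts needed to split every bounded set in $\mathbf{R}^d$ into sets of smaller diameter. Let $b_s(d)$ be the corresponding number for finite sets of unit vectors with diameter greater than $\sqrt2$. For fixed $d$ and $\epsilon>0$ we achieve a factor of $b(d)+\epsilon$ in time $O(n\log k)$, where $k$ is the optimal number of clusters. Using the recently announced hardness of coloring 3-colorable graphs, we show that every factor below $b_s(d)/3$ is NP-hard in dimension $3d+5$. Without that result, we show that a factor of $1.11^{\sqrt d}$ is NP-hard in every sufficiently large fixed dimension $d$. It also follows from our method that, unless P=NP, the only $L_q$ metrics ($q$ rational or infinite) with approximation schemes in all fixed dimensions are $L_1$ and $L_\infty$.

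## 1. Introduction

A clustering can fall short of the optimum in two ways: its clusters may be too large, or there may be too many of them. When the cluster size is dictated by the application, as with an error tolerance or the range of a transmitter, only the second kind of approximation is available. This paper asks how good such an approximation can be.

Let $\mathbf S$ be a set of $n$ points in $\mathbf R^d$, where $d$ is fixed, and let $D>0$. A *pairwise clustering* is a partition of $\mathbf S$ into sets of diameter at most $D$. We write $k(\mathbf S,D)$, or just $k$, for the least possible number of sets. This is the chromatic number of the *far graph*, which joins two points when their distance exceeds $D$. Computing it is also known as the minimum clique partition problem for unit ball graphs. An algorithm has *approximation factor* $\beta$ if it always finds a pairwise clustering with at most $\beta k$ clusters. Distances are Euclidean unless we say otherwise.

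Feder and Greene [FG88] studied this problem together with *central clustering*, in which each cluster must fit in a ball of diameter $D$. The two behave much alike when the cluster size is approximated: a factor of 2 is achievable ([Go85], [FG88]), and factors somewhat below 2 are NP-hard. For the number of clusters, they gave an approximation scheme in every fixed dimension (see also Hochbaum and Maass [HM85]), but only for central clustering.

The pairwise problem in the plane was settled two decades later. Pirwani and Salavatipour [PS12] found an approximation scheme, and Dumitrescu and Pach [DP11] found a faster one. Both use the planar fact that some optimal solution has clusters with disjoint convex hulls [CRW91]. In higher dimensions, there has been work on exact algorithms [KPS24] and on approximating the cluster size when $k$ is constant and $d$ is unbounded [FKKPZ23]. For the number of clusters, a simple algorithm covers $\mathbf S$ greedily with balls of radius $D$ and cuts each ball into sets of diameter $D$. Its guarantee is no better than $2^d$. We know of no earlier hardness bound that is superpolynomial in $d$.

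We show that the answer is tied to a classical question of Borsuk [Bo33]. The *Borsuk number* $b(d)$ is the least integer such that every bounded set in $\mathbf R^d$ with more than one point can be split into $b(d)$ sets of smaller diameter. Call a finite set of unit vectors *obtuse* if two of them have a negative inner product, and define $b_s(d)$ in the same way for obtuse sets. Every finite set of at least two points with a transitive symmetry group is obtuse after translation and scaling. Kahn and Kalai [KK93] used such sets to show that $b(d)$ grows at least exponentially in $\sqrt d$, and Schramm [Sc88] showed that $b(d)\le(\sqrt{3/2}+o(1))^d$. See [Ka15] for a survey.

Let $\beta(d)$ be the infimum of the factors achievable in polynomial time. Our main result is that, unless P=NP,
$$\tfrac13\,b_s\!\left(\left\lfloor \tfrac{d-5}{3}\right\rfloor\right)\ \le\ \beta(d)\ \le\ b(d)\qquad (d\ge 8).$$
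The lower bound holds even for instances promised to have a solution with three clusters. It uses the NP-hardness of coloring 3-colorable graphs with any constant number of colors, proved in two recent preprints ([FMW26], [Op26]). An older coloring theorem [WZ20] suffices for the explicit consequence
$$1.11^{\sqrt d}\ \le\ \beta(d)\ \le\ 1.23^d\qquad\text{for all large } d.$$

Thus pairwise and central clustering differ by a superpolynomial factor in $d$, unless P=NP. The reduction treats the obtuse set as a black box, so every better counterexample of this kind to Borsuk's conjecture gives a better hardness bound. Likewise, every better partition theorem gives a better algorithm.

Section 2 proves the hardness results. Section 3 gives the algorithm, and section 4 a matching bound on its running time. Section 5 treats other metrics.

## 2. NP-hardness of Approximating the Number of Clusters

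The *diameter graph* of a finite set joins the pairs of points at maximum distance. Its chromatic number is the number of parts of smaller diameter that the set requires. We will replace each point of an obtuse set by a very small cloud, so that the far graph keeps only selected edges between diametrically opposite clouds. The selection encodes a graph $G$. If $G$ has small chromatic number, then a few clusters suffice. If $G$ has large chromatic number, then we need as many clusters as if all these edges were present.

Each edge $uv$ of $G$ gives two *arcs*, $(u,v)$ and $(v,u)$. Two arcs are *consecutive* if the head of one is the tail of the other. For a graph $H$ with at least one edge, let $\Gamma(H,G)$ have a vertex $(x,a)$ for each vertex $x$ of $H$ and arc $a$ of $G$. Join $(x,a)$ to $(x',a')$ when $xx'$ is an edge of $H$ and $a,a'$ are consecutive. Put $T=\chi(H)\,|E(H)|$.

The first lemma combines the arc coloring argument of Harner and Entringer ([HE72], see also [PR81], [WZ20]) with a standard observation about colorings of product graphs.

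**Lemma 1** *(a) If $\chi(G)\le\binom{j}{\lfloor j/2\rfloor}$, then $\chi(\Gamma(H,G))\le j$. (b) If $\chi(G)>2^T$, then $\chi(\Gamma(H,G))\ge\chi(H)$.*

**Proof.** (a) Color each vertex $u$ of $G$ with a $\lfloor j/2\rfloor$-element subset $A_u$ of $\{1,\ldots,j\}$, so that adjacent vertices get different subsets. Give $(x,(u,v))$ any color in $A_u-A_v$. This coloring is proper, since $A_u-A_v$ and $A_v-A_w$ are disjoint.

(b) Suppose $\Gamma(H,G)$ has a proper coloring with fewer than $\chi(H)$ colors. For each arc $a$, the colors of the vertices $(x,a)$ cannot form a proper coloring of $H$. So we can choose an edge $xx'$ of $H$ and a color $i$ shared by $(x,a)$ and $(x',a)$. Call the pair $(xx',i)$ the *type* of $a$. There are at most $T$ types. Consecutive arcs $a,a'$ cannot have the same type $(xx',i)$, for then the adjacent vertices $(x,a)$ and $(x',a')$ would both have color $i$.

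Now color each vertex of $G$ with the set of types of the arcs leaving it. For an edge $uv$, the type of $(u,v)$ belongs to the color of $u$ but not to the color of $v$. Hence $\chi(G)\le2^T$. □

We use two results on approximate graph coloring.

**(A)** (Wrochna and Živný [WZ20, Theorem 2.6].) For each fixed $K\ge4$, it is NP-hard to distinguish $\chi(G)\le K$ from $\chi(G)\ge\binom K{\lfloor K/2\rfloor}$.

**(B)** (Fei, Minzer and Wang [FMW26, Corollary 1.7]; OpenAI [Op26].) For each fixed $C\ge3$, it is NP-hard to distinguish $\chi(G)\le3$ from $\chi(G)>C$.

Say that a fixed graph $H$ is *realizable* in a normed space if, given $G$, we can compute in polynomial time a rational $D$ and rational points $P(x,a)$ whose far graph is $\Gamma(H,G)$.

**Lemma 2** *Let $H$ be realizable in a normed space. There is an integer $k_0=O(\log|V(H)|)$, with an absolute implied constant, such that distinguishing $k\le k_0$ from $k\ge\chi(H)$ in that space is NP-hard whenever $k_0<\chi(H)$. Using (B), we may take $k_0=3$.*

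**Proof.** Let $k_0$ be the least integer for which $K=\binom{k_0}{\lfloor k_0/2\rfloor}\ge2T+2$. Since $T\le|V(H)|^3$, we have $k_0=O(\log|V(H)|)$. Moreover $\binom K{\lfloor K/2\rfloor}\ge2^{\lfloor K/2\rfloor}>2^T$, so (A) and Lemma 1 give the first claim. For the second, apply (B) with $C=2^T$, and Lemma 1 with $j=3$. □

It remains to realize diameter graphs in a dimension that does not depend on $G$. Arcs are useful here because a single polynomial recognizes consecutive pairs. Name the vertices of $G$ by the numbers $1/N,2/N,\ldots,1$. For arcs $a=(s,t)$ and $a'=(s',t')$, let
$$F(a,a')=(t-s')^2(s-t')^2 .$$
Then $F=0$ if the arcs are consecutive, and $F\ge N^{-4}$ otherwise. To the arc $a$ we attach a number and two vectors:
$$w=st,\qquad p=\big(s(1+w),\ t(1+w)\big),\qquad r=\big(2w,\ s^2,\ t^2,\ s(1-w),\ t(1-w)\big).$$
They satisfy $0\le w\le1$, $|p|^2\le8$ and $|r|^2\le8$. Primes will denote the same quantities for $a'$.

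**Lemma 3** $\ \langle p,p'\rangle-\langle r,r'\rangle=w^2+w'^2-F(a,a')$.

**Proof.** Let $e=ss'+tt'$. Then $(t-s')(s-t')=w+w'-e$ and $e^2=s^2s'^2+t^2t'^2+2ww'$. Therefore
$$F=w^2+w'^2+4ww'+s^2s'^2+t^2t'^2-2(w+w')e .$$
On the other hand,
$$\langle p,p'\rangle=(1+w)(1+w')e,\qquad \langle r,r'\rangle=4ww'+s^2s'^2+t^2t'^2+(1-w)(1-w')e.$$
Subtracting these two expressions gives the claim. □

Appending $r$ to the coordinates of a point contributes $\langle r,r'\rangle$ to squared distances with a negative sign, as the lemma requires. The term $\langle p,p'\rangle$ needs the opposite sign. We obtain it by multiplying $p$ by the vectors of the obtuse set, whose diametrical pairs all have the same negative inner product.

**Lemma 4** *The diameter graph $H$ of an obtuse set $\mathbf X\subset\mathbf R^m$ is realizable in $\mathbf R^{3m+5}$.*

**Proof.** There are constants $\lambda\in(0,1]$ and $\gamma\in(0,2]$ such that $\langle x,x'\rangle=-\lambda$ on the edges of $H$, and $\langle x,x'\rangle\ge-\lambda+\gamma$ for all other pairs, including $x=x'$. Let
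$$\delta=\frac{\min(\gamma/50,\ \lambda/15)}{N^2},\qquad \mu=\frac{\lambda\delta^2}{N^4},\qquad h=-\frac{|p|^2+\lambda|r|^2+2\lambda w^2}{2(1+\lambda)} .$$
Here $h$ depends on the arc, and $-5\le h\le0$. Writing $p=(p_1,p_2)$, define
$$P(x,a)=\big((1+\delta^2h)\,x,\ \ \delta p_1x,\ \ \delta p_2x,\ \ \delta\sqrt\lambda\,r\big)\in\mathbf R^{3m+5}.$$
Consider two points $P=P(x,a)$ and $P'=P(x',a')$.

Suppose first that $xx'$ is an edge of $H$. Expand $|P-P'|^2$ in powers of $\delta$. The constant term is $2+2\lambda$, and the coefficient of $\delta^2$ is
$$2(1+\lambda)(h+h')+|p|^2+|p'|^2+\lambda(|r|^2+|r'|^2)+2\lambda\big(\langle p,p'\rangle-\langle r,r'\rangle\big).$$
By Lemma 3 and the choice of $h$, this coefficient equals $-2\lambda F(a,a')$. So
$$|P-P'|^2=2+2\lambda-2\lambda\delta^2F(a,a')+\delta^4(h^2+h'^2+2\lambda hh').$$
The last term is nonnegative and at most $100\delta^4\le\mu/2$. Thus $|P-P'|^2\ge2+2\lambda$ if the arcs are consecutive, and $|P-P'|^2\le2+2\lambda-3\mu/2$ if they are not.

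Suppose next that $xx'$ is not an edge. The point $P(x,a)$ is within $\sqrt{25\delta^4+16\delta^2}\le5\delta$ of $(x,0,0,0)$, and similarly for $P'$. Hence
$$|P-P'|^2\le(|x-x'|+10\delta)^2\le2+2\lambda-2\gamma+50\delta\le2+2\lambda-\gamma\le2+2\lambda-3\mu/2 .$$

Therefore the far graph is $\Gamma(H,G)$ for any $D$ with $2+2\lambda-\mu\le D^2\le2+2\lambda-\mu/2$. Every squared distance then differs from $D^2$ by at least $\mu/2=\Omega(N^{-8})$, so $D$ can be chosen rational and the coordinates can be rounded to $O(\log N)$ bits.

Finally, the statement that $\mathbf X$ is obtuse with diameter graph $H$ is a finite system of polynomial equations and inequalities with integer coefficients. We may therefore take the fixed set $\mathbf X$ to have algebraic coordinates, and the rounded points can be computed in polynomial time. □

Lemmas 2 and 4 give:

**Theorem 1** *Let $\mathbf X\subset\mathbf R^m$ be an obtuse set that requires $c$ parts of smaller diameter. In every fixed dimension $d\ge3m+5$, approximating the number of pairwise clusters within any factor below $c/k_0$ is NP-hard, for some $k_0=O(\log|\mathbf X|)$. Using (B), we may take $k_0=3$. In particular, (B) gives $\beta(3m+5)\ge b_s(m)/3$ unless P=NP.*

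For example, the regular tetrahedron and (B) rule out factors below $4/3$ in 14 dimensions. The sets of Kahn and Kalai give much more, and they are small enough that (B) is not needed.

**Theorem 2** *In every sufficiently large fixed dimension $d$, approximating the number of pairwise clusters within a factor of $1.11^{\sqrt d}$ is NP-hard.*

**Proof.** We recall the construction of [KK93]. Let $\ell$ be a prime and $M=\binom{4\ell}2$. For each $2\ell$-element subset of $\{1,\ldots,4\ell\}$, let $y$ be its $\pm1$ indicator vector, and let $x=(y_iy_j)_{i<j}\in\{\pm1\}^M$. Then
$$\langle x,x'\rangle=\tfrac12\big(\langle y,y'\rangle^2-4\ell\big).$$
So these vectors, divided by $\sqrt M$, form an obtuse set. Two of them are diametrical exactly when their subsets share $\ell$ elements.

By the theorem of Frankl and Wilson ([FW81], in the form used in [KK93]), a family of these subsets in which no two share exactly $\ell$ elements has at most $2\binom{4\ell-1}{\ell-1}\le(256/27)^\ell$ members. There are at least $16^\ell/(4\ell+1)$ subsets, so $c\ge(27/16)^\ell/(4\ell+1)$. Also $k_0=O(\ell)$.

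Since $3M+5\le24\ell^2$, we may apply Theorem 1 with $\ell$ the largest prime not exceeding $\sqrt{d/24}$. By the prime number theorem, $\ell=(1-o(1))\sqrt{d/24}$. The result follows because $(27/16)^{1/\sqrt{24}}>1.112$. □

Taking many widely separated copies of an instance shows that an additive constant in the guarantee does not help.

## 3. Approximating the Number of Clusters

Rounding the input makes it possible to solve bounded regions by exhaustive search, but it slightly enlarges the clusters. We recover the lost amount by splitting each cluster into $b(d)$ parts. For this we need the parts to be smaller by a uniform margin, which a standard compactness argument provides.

The results of this section hold for any fixed norm on $\mathbf R^d$, with $b$ denoting the Borsuk number for that norm. Arithmetic operations and distance comparisons have unit cost, and $\log k$ is read as 1 when $k=1$. We scale so that $D=1$.

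**Lemma 5** *There is an $\eta\in(0,1)$, depending only on the normed space, such that every set of diameter at most $1+\eta$ can be split into $b$ sets of diameter at most $1-\eta$.*

**Proof.** Otherwise there is a counterexample $\mathbf X_j$ for each $\eta=1/j$, $j\ge2$. We may assume that these sets are closed and contain the origin. A subsequence then converges in the Hausdorff metric to a compact set $\mathbf X$ of diameter at most 1. Split $\mathbf X$ into $b$ sets of diameter at most $\theta<1$. For large $j$ in the subsequence, the $(1-\theta)/4$-neighborhoods of these sets cover $\mathbf X_j$. They have diameter at most $(1+\theta)/2\le1-1/j$, a contradiction. □

Fix a rational $\eta$ as in the lemma. Choose $\tau>0$ so that changing each coordinate by at most $\tau$ moves a point by at most $\eta/2$. Choose $W$ so that a set of diameter at most 2 has extent at most $W$ in every coordinate. Choose an integer $l$ with $b(1+1/l)^d\le b+\epsilon$. All of these are constants. The algorithm rounds the points and then applies the shifting method ([HM85], [FG88]).

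**Clustering Algorithm**

1. For each coordinate, scan the points while keeping a balanced search tree of *representative* values. If the current value is within $\tau$ of a representative, replace it by that representative. Otherwise insert it as a new representative. Let $\mathbf Q$ be the set of distinct rounded points.

2. For each coordinate, divide the sorted representatives into *slabs*. Each slab starts at the smallest remaining value and takes all remaining values within $W$ of it. Number the slabs in order.

3. For each $\sigma\in\{0,\ldots,l-1\}^d$, group $\mathbf Q$ into *boxes*. A point whose slab numbers are $j_1,\ldots,j_d$ goes to the box with indices $\lfloor(j_i+\sigma_i)/l\rfloor$. Partition each nonempty box into the fewest sets of diameter at most $1-\eta$, by exhaustive search.

4. Take the $\sigma$ that gives the fewest sets. Put each point of $\mathbf S$ in the cluster of its rounded image.

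**Theorem 3** *For any fixed norm on $\mathbf R^d$ with Borsuk number $b$, and any fixed $\epsilon>0$, the algorithm finds a pairwise clustering with at most $(b+\epsilon)k$ clusters in $O(n\log k)$ time.*

**Proof.** Rounding moves each point by at most $\eta/2$, so the final clusters have diameter at most 1. For the same reason, the images of the $k$ optimal clusters have diameter at most $1+\eta$. These images cover $\mathbf Q$.

Consecutive slabs start more than $W$ apart. So in each coordinate $i$, an image meets either one slab or two consecutive slabs, and in the second case only one value of $\sigma_i$ separates them. Averaged over $\sigma$, an image therefore meets at most $(1+1/l)^d$ boxes. For some $\sigma$, the boxes thus cut the images into at most $(1+1/l)^dk$ pieces. By Lemma 5, each piece splits into $b$ sets of diameter at most $1-\eta$. The exhaustive search does at least as well, and uses at most $(b+\epsilon)k$ sets.

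For the running time, observe that the representatives in each coordinate are more than $\tau$ apart. Each optimal cluster is therefore rounded to $O(1)$ values per coordinate, so there are $O(k)$ representatives and $|\mathbf Q|=O(k)$. Step 1 takes $O(n\log k)$ time, using one more search tree to detect equal rounded points. Step 2 takes $O(k)$ time. A slab contains at most $W/\tau+1$ values, so a box contains $O(1)$ points of $\mathbf Q$. Step 3 therefore takes $O(k\log k)$ time, including the sorting of points into boxes. Step 4 takes $O(n)$ time. □

For Euclidean distances and rational input, the algorithm also runs in polynomial time in the bit model. Hence $\beta(d)\le b(d)$, and Schramm's bound gives $\beta(d)\le1.23^d$ for large $d$.

**Remark.** If step 3 uses the threshold $1+\eta$, for any small $\eta>0$, we obtain at most $(1+1/l)^dk$ clusters of diameter at most $1+2\eta$. So an arbitrarily small constant tolerance in the cluster size lowers the achievable factor from more than $1.11^{\sqrt d}$ to $1+\epsilon$.

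## 4. A Lower Bound on the Time Complexity

Feder and Greene [FG88] bound the time needed to approximate the cluster size by counting outputs. Their argument adapts to the number of clusters.

**Theorem 4** *Fix $\beta\ge1$, and let $k\ge2$ and $n\ge2\beta k$. A decision tree with bounded branching that finds a pairwise clustering within a factor of $\beta$ of the optimum, for all $n$-point inputs with optimum at most $k$, has depth $\Omega(n\log k)$. Here input points may coincide.*

**Proof.** Fix $k$ sites at distance more than $D$ from each other, and consider the $k^n$ ways of placing the input points at these sites. A correct output has at most $\beta k$ clusters, each confined to one site. A given output is therefore correct for at most $k^{\beta k}$ placements, and the tree has at least $k^{n-\beta k}\ge k^{n/2}$ leaves. □

## 5. Extensions

The bounds of Theorems 2 and 3 are far apart because the Euclidean Borsuk numbers are not well understood. For some other norms, our upper and lower bounds have the same form. Divide $8m$ coordinates into $m$ blocks of eight, and let the *block norm* be the largest Euclidean length of a block.

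**Theorem 5** *For the block norm in fixed dimension $d=8m$, the best polynomial time approximation factor is $2^{\Theta(d)}$ as $d$ grows, unless P=NP.*

**Proof.** Apply Lemma 4 to $\{-1,1\}\subset\mathbf R$, obtaining points $P(\pm1,a)\in\mathbf R^8$. For $x\in\{\pm1\}^m$, concatenate $P(x_1,a),\ldots,P(x_m,a)$. Two such points are farther apart than $D$ exactly when $x\ne x'$ and the arcs are consecutive. So the complete graph on $2^m$ vertices is realizable, and Lemma 2 gives a lower bound of $\Omega(2^m/m)$.

In any norm, a volume argument covers the unit ball with at most $6^d$ balls of radius $2/5$. Thus $b\le6^d$, and Theorem 3 gives the upper bound. □

We turn to the $L_q$ metrics. The strongest hardness results for the cluster size in [FG88] are for $L_1$ and $L_\infty$. For the number of clusters, these are the two easy cases.

**Theorem 6** *Let $q\ge1$ be rational or infinite, and consider the number of pairwise clusters under the $L_q$ metric in fixed dimension $d$.*

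*(a) For $q=1$ and $q=\infty$, there is a polynomial time approximation scheme.*

*(b) For $2\le q<\infty$ and all large $d$, a factor of $1.05^{\sqrt d}$ is NP-hard.*

*(c) For $1<q<2$ and all large $d$, a factor of $\Omega(\sqrt d/\log d)$ is NP-hard.*

**Proof.** Part (a) is a direct application of shifting. Both norms have the form $\max_{j\le J}|\langle u_j,x\rangle|$ for a constant $J$. Every cluster lies in a region
$$\{x:\ c_j\le\langle u_j,x\rangle\le c_j+D\ \text{ for all } j\},$$
where each $c_j$ is the value of $\langle u_j,\cdot\rangle$ at an input point. There are at most $n^J$ such regions, and each has diameter at most $D$. Form the slabs and boxes of section 3 on $\mathbf S$ itself. Each box needs only $O(1)$ clusters, so it can be solved exactly in polynomial time by trying all small sets of regions. The best shift gives a factor of $(1+1/l)^d$.

For the other parts we use a replacement for Lemma 4. Let $1<q<\infty$. For an arc $a$, put
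$$u^+=(p,r),\qquad u^-=(p,-r),\qquad g=-\frac{(q-1)(|p|^2+|r|^2+2w^2)}{28}.$$
For a sign $\sigma$, let $C_\sigma(a)\in\mathbf R^{14}$ have the coordinates
$$\sigma(1+\delta^2g+\delta u^\sigma_j)\quad\text{and}\quad\sigma(1+\delta^2g-\delta u^\sigma_j),\qquad j=1,\ldots,7,$$
where $\delta>0$ is small. The coordinates of $C_+(a)-C_-(a')$ are $2+\delta^2(g+g')\pm\delta v_j$, with $v=(p+p',\,r-r')$. By Taylor's formula, the sum of their $q$th powers is
$$14\cdot2^q+\delta^2\Big(14q\,2^{q-1}(g+g')+q(q-1)2^{q-2}|v|^2\Big)+O(\delta^3).$$
Let $\kappa=q(q-1)2^{q-1}$. Lemma 3 and the choice of $g$ now give
$$\|C_+(a)-C_-(a')\|_q^q=14\cdot2^q-\kappa\delta^2F(a,a')+O(\delta^3).\tag{1}$$
For equal signs we have
$$\|C_\sigma(a)-C_\sigma(a')\|_q^q=O(\delta^q).\tag{2}$$
The implied constants do not depend on $G$.

(b) The case $q=2$ is Theorem 2, so let $q>2$ and $q'=\min(q,3)$. Take the vectors $x\in\{\pm1\}^M$ from the proof of that theorem. The edges of their diameter graph $H$ are the pairs at the largest Hamming distance, say $\Delta$. Let $P(x,a)$ be the concatenation of $C_{x_1}(a),\ldots,C_{x_M}(a)$. By (1) and (2), when $xx'$ is an edge of $H$ we have
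$$\|P-P'\|_q^q=14\cdot2^q\Delta-\kappa\Delta\delta^2F(a,a')+O(\delta^{q'}).$$
For all other pairs, $\|P-P'\|_q^q\le14\cdot2^q(\Delta-1)+O(\delta^2)$.

Since $q'>2$, a sufficiently small $\delta$, inverse polynomial in $N$, makes the error $O(\delta^{q'})$ negligible beside $\delta^2N^{-4}$. The edges of $\Gamma(H,G)$ are then longer than all other pairs by an inverse polynomial margin. After rounding, we find that $H$ is realizable in dimension $14M\le112\ell^2$. We conclude as in Theorem 2, since $(27/16)^{1/\sqrt{112}}>1.0506$.

(c) Here the error in (2) is too large, so we arrange that two different clouds never have the same sign in a block. We realize the complete graph on $\{1,\ldots,m\}$, using one block of 14 coordinates for each pair $\{i,j\}$, and $m$ further coordinates. In the block $\{i,j\}$, the point $P(i,a)$ equals $C_+(a)$ if $i<j$ and $C_-(a)$ if $i>j$. Its $i$th further coordinate is
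$$\big(15m-(m-2)\|C_+(a)\|_q^q\big)^{1/q},$$
and all its other coordinates are zero.

Notice that $\|C_+(a)\|_q^q=\|C_-(a)\|_q^q=14+O(\delta)$. So for $i<j$,
$$\|P(i,a)-P(j,a')\|_q^q=\|C_+(a)-C_-(a')\|_q^q+30m,$$
while two points with the same $i$ are at distance $O(\delta)$. By (1), the complete graph is realizable as in part (b). The dimension is at most $7m^2$, and Lemma 2 gives a factor of $\Omega(m/\log m)$. □

## 6. Conclusion

The number of central clusters can be approximated arbitrarily well in every fixed dimension. We have shown that the number of pairwise clusters cannot, unless P=NP, and that the obstacle is the one found in Borsuk's problem. Splitting sets into parts of smaller diameter gives an approximation algorithm, and an obtuse set that is hard to split gives a hardness proof.

The correspondence is not exact. The reduction roughly triples the dimension, and it applies to finite obtuse sets, while the algorithm must allow for all bounded sets. We have not determined the growth rate of $\beta(d)$, and our lower bounds say nothing about dimensions 3 through 13. We also do not know whether the factor is superpolynomial in $d$ for $1<q<2$. The gap left in [FG88] for approximating the Euclidean cluster size is a separate question, which these results do not address.
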